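# Lower Bounds for Minimum Variance Problems on Matroids

Claude

*Autonomous unpublished manuscript*

## Foreword

Consider a matroid of rank $p$ on $n$ elements with integer costs, given by an oracle that tells whether a set contains a base. A base of minimum total cost, or of minimum cost range, can be found with $O(n)$ oracle calls. This paper shows that a base of minimum variance needs $\Theta(n\log p)$ calls when $p$ is large and $n\ge 2p$. The lower bound holds for randomized algorithms, for partition matroids, and for relative error $p^{-3}$.

The paper also determines how far the exponent 2 in the variance can be changed. The sum of the $q$-th powers of the pairwise cost differences can be minimized with $O(n\log p)$ calls for every $q\ge1$. For every fixed $0<q<1$, general matroids require $2^{n^{\Omega(1)}}$ calls.

## 1. Introduction

Katoh [14] studied the choice of a feasible set whose costs have the least variance. Let $E=\{1,\dots,n\}$, let $F$ be a family of subsets of size $p\ge2$, and let $c_j$, $j\in E$, be integer costs. His problem is

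$$P:\ \underset{S\in F}{\text{minimize}}\ \ var(S)=\min_\mu\frac1p\sum_{j\in S}(c_j-\mu)^2 . \tag{1}$$

He gave a fully polynomial time approximation scheme (FPAS) when minimum-cost sets can be found in polynomial time. He also showed that $P$ is exactly solvable in polynomial time for spanning trees and matroid bases. We examine the limits of this second result, under the following assumptions.

**(B1)** $F$ is the family of bases of a matroid $M$ of rank $p$.

**(B2)** The algorithm knows $n$, $p$ and the costs. It learns about $M$ only through the *feasibility oracle* of [14], which tells whether a given set contains a base.

A randomized algorithm must succeed with probability at least $2/3$, and we count its calls in the worst case. A base is *$\epsilon$-approximate* if its value is at most $1+\epsilon$ times the optimum.

The greedy algorithm finds a minimum-cost base with $n$ calls, and Martello et al. [16] minimize the range of the costs with $O(n)$ calls. For $P$, the method of [14] solves $O(n\sqrt p)$ minimum-cost problems, and Dey's bound [7] reduces this to $O(np^{1/3})$. For spanning trees it is known in the programming contest literature that each edge is used for only one interval of values of $\mu$, which gives time $O(n\log n)$ (we cite [11] from memory). We know of no earlier superlinear lower bound on the number of calls.

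Since $p^2\,var(S)$ is the sum of the squared pairwise differences, we also consider

$$P_q:\ \underset{S\in F}{\text{minimize}}\ \ D_q(S)=\sum_{\{i,j\}\subseteq S}|c_i-c_j|^q . \tag{2}$$

We shall prove three results.

1. For large $p$ and $n\ge2p$, problem $P$ requires $\Omega(n\log p)$ calls. This holds for randomized $p^{-3}$-approximation on partition matroids (Theorem 4.1).
2. $O(n\log p)$ calls and polynomially many arithmetic operations solve $P_q$ for every $q\ge1$ (Theorem 2.1). For $q=2$ this is essentially the idea of [11], adapted to (B2).
3. For fixed $0<q<1$, problem $P_q$ requires $2^{\Omega(n^{(1-q)/11})}$ calls, even for randomized $n^{-2}$-approximation (Theorem 5.1).

Thus the variance is strictly harder than the total cost and the range, by exactly a logarithmic factor, and polynomial solvability ends exactly at $q=1$. Both lower bounds are unconditional and also hold for the independence oracle. They do not concern explicitly given graphs.

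The first lower bound comes from communication complexity, which Harvey [9] applied to matroid intersection. If two players each hold part of the matroid, the squared mean in the variance contains a product of their data. Hatami, Hosseini and Lovett [10] showed that comparing a sum of products with a threshold has small discrepancy. We prove a continuous variant and encode $\Omega(n)$ such comparisons in one matroid with fixed costs.

The second lower bound hides one base, as in Jensen and Korte [13] and Doron-Arad et al. [8]. The difficulty is to make exponentially many bases almost tie, although the objective is determined by points on a line.

Section 2 proves the upper bound. Section 3 treats the communication problem, and Section 4 reduces it to $P$. Section 5 deals with $q<1$. Logarithms are to base 2.

## 2. Relationship between a Matroid and Its Chains

In this section assume $c_1\le\dots\le c_n$, and write $[a,b]=\{a,\dots,b\}$. The following procedure computes the ranks of all intervals. Its successive bases form a non-cyclic version of Postnikov's Grassmann necklace [18].

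**Procedure CHAIN**

**Input:** The feasibility oracle of $M$.

**Output:** $p$ disjoint subsets of $E$, called *chains*.

**Step 1.** Set $B=E$. For $j=n,\dots,1$, delete $j$ from $B$ if $B-j$ contains a base. Start one chain with each remaining element.

**Step 2.** For $i=1,\dots,n$, do the following if $i\in B$. By doubling $j-i$ and then bisecting, find the least $j>i$ such that $(B-i)\cup[i+1,j]$ contains a base. If $j$ exists, replace $i$ by $j$ in $B$ and append $j$ to the chain of $i$.

**Lemma 2.1** CHAIN makes $O(n\log p)$ calls. The rank of any interval equals the number of chains that meet it.

**Proof.** Let $B_i$ be the set $B$ before round $i$. The element $j$ is the first element after $i$ not spanned by $B_i-i$, so $B$ remains a base. An element leaves $B$ only in its own round and never returns. Hence the chains are disjoint, and $B_i\cap[i,n]$ consists of the least member $\ge i$ of each chain that has one.

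We claim that every $e\ge i$ is spanned by $B_i\cap[i,e]$. This holds for $i=1$, since $B_1$ is the greedy base. Assume it for $i$, and let $e>i$. If $B_i-i$ spans $e$, then so does $B_i\cap[i+1,e]$, which is contained in $B_{i+1}$. Otherwise $j$ exists and $j\le e$. The fundamental circuit of $j$ in $B_i$ contains $i$ and lies in $[i,j]$. So $B_{i+1}\cap[i+1,e]$ spans $i$, and hence $e$.

By the claim, $[a,b]$ has rank $|B_a\cap[a,b]|$, which is the number of chains meeting it.

Put $d_i=j-i$ if round $i$ finds $j$, $d_i=n+1-i$ if its search fails, and $d_i=1$ if $i\notin B_i$. Round $i$ makes $O(\log 2d_i)$ calls. The $d_i$ sum to at most $n$ along each chain, so $\sum_i d_i\le n(p+1)$. The bound follows from the concavity of the logarithm. □

Let $\phi$ be an even convex function with $\phi(0)=0$ and $\phi(x)>0$ for $x\ne0$. Put $D(S)=\sum_{\{i,j\}\subseteq S}\phi(c_i-c_j)$.

**Lemma 2.2** Let two matroids on $E$ have the same rank on every interval, and let $S$ minimize $D$ over the bases of the first. From $S$ and the interval ranks one can compute a common base $S'$ with $D(S')=D(S)$.

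**Proof.** Put $g(e)=\sum_{j\in S}\phi(c_e-c_j)$. If $e\in S$, $f\notin S$ and $S-e+f$ is a base of the first matroid, then

$$0\le D(S-e+f)-D(S)=g(f)-g(e)-\phi(c_e-c_f). \tag{3}$$

By convexity, $g(1),\dots,g(n)$ is first nonincreasing and then nondecreasing. So $E$ can be listed in nondecreasing order of $g$ with every initial segment an interval. The greedy algorithm takes an element exactly when it raises the rank of the initial segment. It therefore returns the same base $S'$ in both matroids, and $\sum_{S'}g\le\sum_Sg$.

By Brualdi's theorem [6], there is a bijection $\sigma:S\setminus S'\to S'\setminus S$ such that every $S-e+\sigma(e)$ is a base of the first matroid. Summing (3) gives $\sum_e\phi(c_e-c_{\sigma(e)})\le0$. Hence $S$ and $S'$ have the same multiset of costs. □

**Theorem 2.1** A base minimizing $D$ can be found with $O(n\log p)$ calls and polynomially many arithmetic operations and comparisons on the values $\phi(c_i-c_j)$. In particular this holds for $P_q$ with $q\ge1$.

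**Proof.** Let $M'$ be the partition matroid whose bases take one element from each chain. By Lemma 2.1, $M$ and $M'$ have the same interval ranks. Applying Lemma 2.2 in both directions, it suffices to minimize $D$ over $M'$.

We use the standard reduction for convex pairwise costs [12]. For each pair $a=(i,i')$ of consecutive members of a chain, let $y_a=1$ if the member chosen is $i'$ or a later one, and $y_a=0$ otherwise. By telescoping, $D$ is a quadratic polynomial in $y$. For $a=(i,i')$ and $b=(j,j')$ in different chains, the coefficient of $y_ay_b$ is

$$\phi(c_{i'}-c_{j'})+\phi(c_i-c_j)-\phi(c_{i'}-c_j)-\phi(c_i-c_{j'}),$$

which is nonpositive by convexity. If $a$ precedes $b$ in one chain, we enforce $y_a\ge y_b$ by adding a large multiple of $y_b(1-y_a)$. A quadratic 0–1 polynomial with nonpositive quadratic coefficients is minimized by one minimum cut computation [17]. □

## 3. Basic Properties Necessary for the Lower Bound

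Let $0<\eta\le1/2$. In problem $\mathrm{SIGN}(T,\eta)$, for $t=1,\dots,T$, Alice holds $X_t=(x_t,u_t)\in[0,1]^2$ and Bob holds $Y_t=(y_t,v_t)\in[0,1]\times[-2,2]$. Put

$$\kappa_t=u_t+v_t-x_ty_t .$$

The players must answer *no* if all $\kappa_t\ge0$, and *yes* if some $\kappa_t\le-\eta$. They share random coins and may err with probability $1/3$. All functions are assumed measurable.

We define two distributions of a single pair $(X,Y)$. Take $x,u,y$ uniform on $[0,1]$ and $\kappa$ uniform on an interval, all independent, and put $v=xy-u+\kappa$. The interval is $[0,\eta]$ for $\nu_0$ and $[-2\eta,-\eta]$ for $\nu_1$. Write $\mathbb E_0,\mathbb E_1$ for the expectations, and $\|\cdot\|$ for the $L^2$ norm under Lebesgue measure.

**Lemma 3.1** For bounded functions $A$ and $B$ on the two input domains,

$$|\mathbb E_0A(X)B(Y)-\mathbb E_1A(X)B(Y)|\le\sqrt{8\pi\eta}\,\|A\|\,\|B\| .$$

**Proof.** Extend $A$ and $B$ by zero. Let $\rho$ be the difference of the two densities of $\kappa$. They are translates by $2\eta$, so

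$$|\hat\rho(\theta)|\le\min\{2,4\pi\eta|\theta|\}\le\sqrt{8\pi\eta|\theta|}. \tag{4}$$

Let $\hat A,\hat B$ be the Fourier transforms in the second variable. By Parseval's identity, the difference of the expectations is

$$\int A(x,u)B(y,v)\rho(u+v-xy)\,du\,dv\,dx\,dy=\int\overline{\hat\rho(\theta)}\iint\hat A(x,\theta)\hat B(y,\theta)e^{2\pi i\theta xy}\,dx\,dy\,d\theta .$$

By Plancherel's theorem, the inner integral is at most $|\theta|^{-1/2}\|\hat A(\cdot,\theta)\|\,\|\hat B(\cdot,\theta)\|$ in absolute value. Now apply (4), the Cauchy–Schwarz inequality in $\theta$, and Plancherel's theorem again. □

The next proof combines the direct sum method of [1, 2] with the passage from discrepancy to information in [5, 15]. We give it in full because we need the information on *no*-instances alone.

**Lemma 3.2** A protocol for $\mathrm{SIGN}(T,\eta)$ that exchanges at most $C$ bits has $C\ge\frac T{24}\left(\log\frac1\eta-36\right)$.

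**Proof.** Draw the pairs $(X_t,Y_t)$ independently from $\nu_0$. Let $R$ be the coins and $\Pi$ the transcript, and put $W_t=(R,X_{<t},Y_{>t})$. Given $(Y_t,W_t)$, the variables $X_t$ and $Y_{<t}$ are independent. Hence

$$I(\Pi;X_t\mid Y_t,W_t)\le I(\Pi;X_t\mid Y_{1},\dots,Y_T,X_{<t},R).$$

By the chain rule, the right sides sum to at most $C$. The same holds with the players and the order of the indices reversed. We can therefore fix $t$ with

$$I(\Pi;X_t\mid Y_t,W_t)+I(\Pi;Y_t\mid X_t,W_t)\le I_0:=2C/T. \tag{5}$$

Now let the $t$-th pair be an arbitrary $(\xi,\zeta)$, with the other pairs still drawn from $\nu_0$. Given $W_t$, the remaining inputs $X_{>t}$ and $Y_{<t}$ are independent. For fixed coins, the inputs giving a transcript form a product set. So $\tau=(W_t,\Pi)$ has a density $a_\tau(\xi)b_\tau(\zeta)$ with respect to $d\tau$, the law of $W_t$ times counting measure. Put

$$\bar a_\tau(\zeta)=\mathbb E_0[a_\tau(X)\mid Y=\zeta],\qquad \bar b_\tau(\xi)=\mathbb E_0[b_\tau(Y)\mid X=\xi],$$

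with an arbitrary conditional law off the support. Then

$$\int a_\tau(\xi)\bar b_\tau(\xi)\,d\tau=\int\bar a_\tau(\zeta)b_\tau(\zeta)\,d\tau=1. \tag{6}$$

Under $\nu_0$, the two terms of (5) are the expectations of $\log(a/\bar a)$ and $\log(b/\bar b)$. By (6), $\bar a/a$ and $\bar b/b$ have expectation at most 1. So the negative part of each logarithm has expectation at most 1. Define $\Lambda$ by $\log\Lambda=6(I_0+2)$. By Markov's inequality, the event that $a>\Lambda\bar a$ or $b>\Lambda\bar b$ has probability at most $1/6$.

Integrating over those $\tau$ for which the answer is *no*, define

$$G(\xi,\zeta)=\int_{no}\min\{a_\tau(\xi),\Lambda\bar a_\tau(\zeta)\}\,\min\{b_\tau(\zeta),\Lambda\bar b_\tau(\xi)\}\,d\tau .$$

Then $\mathbb E_0G\ge2/3-1/6$. Also $\mathbb E_1G\le1/3$, since $G$ is at most the probability of the answer *no*.

On the other hand, $G$ is the integral of $A(\xi)B(\zeta)$ over these $\tau$ and over $s,s'>0$, where

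$$A(\xi)=\mathbf 1[s<a_\tau(\xi),\ s'<\Lambda\bar b_\tau(\xi)],\qquad B(\zeta)=\mathbf 1[s<\Lambda\bar a_\tau(\zeta),\ s'<b_\tau(\zeta)].$$

The input domains have areas 1 and 4. By (6), the integrals of $\|A\|^2$ and $\|B\|^2$ are thus at most $\Lambda$ and $4\Lambda$. Lemma 3.1 and the Cauchy–Schwarz inequality give $1/6\le2\Lambda\sqrt{8\pi\eta}$. Hence $6(I_0+2)\ge\frac12\log\frac1\eta-6$, which is the assertion. □

## 4. The Construction of Hard Instances for P

Let $p$ be large, and put

$$K=\lfloor\sqrt p\rfloor,\qquad h=\lfloor p/5\rfloor,\qquad T_0=\lfloor p/30000\rfloor .$$

We first encode $T_0$ comparisons in a *block* of at most $2p$ elements. The costs are multiples of $1/K$ and will be scaled at the end. All implied constants in this section are absolute.

A block has four *pools*, two for each player, and $p-4h$ *fixed* elements.

- Each pool has $h$ *left* elements, of costs $-1,\dots,-h$.
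- Each pool has $h$ *right* elements, of costs $j(1+1/K)$ for $j=1,\dots,h$.
- Among the fixed elements, $h$ have cost $2(h+1)$ and the others have cost 0.

All costs lie in $[-p/2,p/2]$. The left and fixed elements form a set $S_0$ of size $p$ and mean 0. Put $V=var(S_0)$, so that $V\le p^2$.

A *link* is a pair of a left and a right element of one pool. If their costs are $l$ and $r$, it has *weight* $w=(r-l)/p$ and *midpoint* $m=(l+r)/2$. A set of disjoint links defines a partition matroid. There is one class for each element of $S_0$, consisting of that element and its partner, if any. The unlinked right elements are loops.

Every base $S$ arises from $S_0$ by switching a set $J$ of links to their right elements. It satisfies

$$\frac1p\sum_{j\in S}(c_j-\mu)^2=V+\mu^2-2\sum_{a\in J}w_a(\mu-m_a). \tag{7}$$

Each player will choose two links in each *stage* $t=1,\dots,T_0$, with $(w,m)$ in the box

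$$Q_t=\{(w,m):\ |w-\tfrac14|\le\tfrac1{20},\ |m-t+\tfrac12|\le\tfrac1{20}\}.$$

Let $\alpha_t(\mu)$ be the sum of $w_a(\mu-m_a)$ over one player's links of stages $1,\dots,t$. For that player's input $(x_t,u_t)$, the target is

$$\alpha_t^*(\mu)=\frac{t^2}4+\Big(\frac t2+\gamma x_t\Big)(\mu-t)-\gamma^2\Big(\frac{x_t^2}2+u_t\Big). \tag{8}$$

We say that an affine function is $O(\delta)$ *at* $t$ if its slope and its value at $t$ are both $O(\delta)$.

**Lemma 4.1** There is a constant $0<\gamma<1$ with the following property. For large $p$ and any $(x_t,u_t)\in[0,1]\times[-2,2]$, $t\le T_0$, a player can choose disjoint links as above so that $\alpha_t-\alpha_t^*$ is $O(1/K)$ at $t$ for every $t$.

**Proof.** We first round a point $(w,m)\in Q_t$ to a link of a given pool. Put $s=\lfloor2Km\rfloor/K$. The multiples of $1+1/K$ congruent to $s$ modulo 1 form a progression with difference $K+1$. Let $r$ be the largest of them not exceeding $m+pw/2$, and put $l=s-r$.

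Since $pw/2\in[0.1p,0.15p]$ and $0<m\le T_0$, the numbers $l$ and $r$ are a left cost and a right cost. The weight and midpoint of this link are within $O(1/K)$ of $w$ and $m$.

The points of $Q_t$ whose link contains a given element form a set of area at most $2/p$. Indeed, $s$ ranges over an interval of length less than 1. A given $r$ determines $s$ modulo 1, and a given $l$ determines $s$ modulo $1+1/K$. In both cases $s$ and $r$ are determined. Then $m$ lies in an interval of length $1/(2K)$, and for each $m$ the number $w$ lies in an interval of length $2(K+1)/p$.

We now proceed by induction, starting with $\alpha_0=0$. By (8) and the induction hypothesis, $\alpha_t^*-\alpha_{t-1}$ differs from $\frac12(\mu-t+\frac12)$ by a function that is $O(\gamma+1/K)$ at $t$. For small $\gamma$ and large $p$, therefore,

$$\alpha_t^*-\alpha_{t-1}=2w(\mu-m),\qquad |w-\tfrac14|\le\tfrac1{100},\quad |m-t+\tfrac12|\le\tfrac1{100}.$$

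Choose $(\theta,\theta')$ uniformly in $[-\frac1{200},\frac1{200}]^2$, and put $w_\pm=w\pm\theta$ and $m_\pm=m\pm\theta'/w_\pm$. Then

$$w_+(\mu-m_+)+w_-(\mu-m_-)=\alpha_t^*-\alpha_{t-1}. \tag{9}$$

Each point $(w_\pm,m_\pm)$ lies in $Q_t$ at distance at least $1/100$ from its boundary. Its density is at most $10^4w_\pm\le3000$.

Round one point in each of the player's two pools. The resulting links still lie in $Q_t$. Fewer than $4T_0$ elements of these pools have been used, and each is hit with probability at most $6000/p$. Since $24000\,T_0/p<1$, some choice avoids them all.

By (9), $\alpha_t-\alpha_t^*$ consists only of the two rounding errors of stage $t$. It is therefore $O(1/K)$ at $t$, with a constant that does not grow with $t$. □

Let Alice apply Lemma 4.1 to $(x_t,u_t)$ and Bob apply it to $(y_t,v_t)$. They may first round their inputs to multiples of $1/K$, so that their choices are measurable.

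**Lemma 4.2** The minimum variance of a base of the block is

$$V+2\gamma^2\min\{0,\kappa_1,\dots,\kappa_{T_0}\}+O(1/K).$$

**Proof.** Put $W=\sum_{a\in J}w_a$. By (7), the variance is $V-W^2+2\sum_{a\in J}w_am_a$. Let $J$ be optimal. Adding or removing one link cannot help, so

$$m_a\le W-w_a/2\quad(a\in J),\qquad m_b\ge W+w_b/2\quad(b\notin J).$$

Hence $m_b-m_a\ge1/5$ for all such $a$ and $b$. Midpoints within a stage differ by at most $1/10$, and they increase from stage to stage. So $J$ consists of all links of stages $1,\dots,t$ for some $t\ge0$.

For $t=0$ the variance is $V$. For $t\ge1$, put $\mu=t+\delta$. By (8) and Lemma 4.1, the right side of (7) is

$$V+\big(\delta-\gamma(x_t+y_t)\big)^2+2\gamma^2(u_t+v_t-x_ty_t)+O\big((1+|\delta|)/K\big).$$

Its minimum over $\delta$ is $V+2\gamma^2\kappa_t+O(1/K)$. □

**Theorem 4.1** For all sufficiently large $p$ and all $n\ge2p$, there are integer costs with $|c_j|\le np^2$ for which the following holds. Any randomized algorithm that finds a $p^{-3}$-approximate solution of $P$ for every partition matroid of rank $p$ (loops allowed) makes $\Omega(n\log p)$ calls to the feasibility or independence oracle.

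**Proof.** Take $\lfloor n/2p\rfloor$ blocks, and add $bp^2$ to the costs in block $b$. Merge corresponding classes of the blocks, so that there are $p$ classes in all. Add loops of cost 0 to reach $n$ elements.

A base meeting two blocks has two costs differing by at least $p^2-p$. Its variance is at least $(p^2-p)^2/2p>V$, so the optimum is attained within one block.

Put $T=\lfloor n/2p\rfloor T_0=\Omega(n)$ and $\eta=p^{-1/4}$. The players encode an instance of $\mathrm{SIGN}(T,\eta)$, with $T_0$ comparisons in each block. By Lemma 4.2:

- on a *no*-instance, every base has variance at least $V-O(1/K)$;
- on a *yes*-instance, every $p^{-3}$-approximate base has variance at most $V-2\gamma^2\eta+O(1/K)$.

Since $1/K=o(\eta)$, comparing the variance of the output with $V-\gamma^2\eta$ solves SIGN.

The costs do not depend on the inputs, so both players can simulate the algorithm with their shared coins. Each class and each loop is known to Alice, to Bob, or to both. A set contains a base exactly when it meets every class. It is independent exactly when it has no loop and meets each class at most once. Either call is thus answered with one bit from each player.

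By Lemma 3.2, the number of calls is $\Omega(T\log p)$. Multiplying all costs by $K$ makes them integers of the stated size. □

The bases used here are the spanning trees of a path with parallel edges and loops. Together with Theorem 2.1, we obtain the following.

**Corollary 4.1** For large $p$ and $n\ge2p$, the deterministic and randomized numbers of feasibility calls needed for $P$ are both $\Theta(n\log p)$. This remains true for graphic matroids given by the oracle. □

## 5. An Exponential Lower Bound for q < 1

Fix $0<q<1$. Implied constants may now depend on $q$. For a large integer $k$, put

$$L=2\lceil k^{3/(1-q)}\rceil,\qquad \Delta=kL,\qquad Z=\{iL,\ iL+1:\ 1\le i\le k\}.$$

We shall use a background of coloops to make all points of $Z$ almost equally attractive. It is built from an energy-maximizing measure in the sense of Björck [4].

**Lemma 5.1** There is a probability vector $\omega$ on $Z$, with all $\omega_z=\Omega(\Delta^{-2})$, such that $U_0(x)=\sum_y\omega_y|x-y|^q$ is constant on $Z$.

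**Proof.** Let $\omega$ maximize $\sum_{y,z}\omega_y\omega_z|y-z|^q$. Then $U_0$ takes its maximum over $Z$ at every point of the support. But $U_0$ is strictly concave between consecutive support points, and it increases strictly away from their convex hull. Hence the support is all of $Z$, and $U_0$ is constant there.

Fix $z\in Z$. If $z$ has two neighbors in $Z$, let $\ell(f)$ be $f(z)$ minus the value at $z$ of the linear interpolant of $f$ at these neighbors. If it has only one neighbor $z'$, let $\ell(f)=f(z)-f(z')$. In both cases $\ell(U_0)=0$.

For $f=|\cdot-z|^q$ we have $\ell(f)\ge-\Delta^q$. For $f=|\cdot-y|^q$ with $y\in Z-z$, we have $\ell(f)\ge\frac12q(1-q)\Delta^{q-2}$. This follows by bounding $f''$ in the first case and $f'$ in the second. Thus

$$\omega_z\Delta^q\ge(1-\omega_z)\tfrac12q(1-q)\Delta^{q-2}. \qquad\square$$

**Lemma 5.2** There is a multiset $\Gamma$ of $O(k^2L^3)$ multiples of $1/\lceil L^{1/q}\rceil$ in $[L,kL+1]$, containing each $z\in Z$ at least $L$ times, such that $U(x)=\sum_{y\in\Gamma}|x-y|^q$ satisfies

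$$U(z)-U(z')=O(k\Delta^q)\quad(z,z'\in Z),\qquad U(iL+1)-U(iL)=O(kL^{q-1}). \tag{10}$$

**Proof.** Put $\lambda=L/\min_z\omega_z=O(L\Delta^2)$. Take $\lceil\lambda\omega_z\rceil=\lambda\omega_z+\theta_z$ copies of each $z$. For each $i$, add one point $iL+t_i$, where $t_i\in[0,1]$ solves

$$(1-t_i)^q-t_i^q=\theta_{iL+1}-\theta_{iL}.$$

Then round $t_i$ to the required grid.

The function $U$ differs from $\lambda U_0$ by the contribution of a total mass at most $3k$. This gives the first estimate. In $U(iL+1)-U(iL)$, the extra masses in $[iL,iL+1]$ cancel by the choice of $t_i$, up to a rounding error of at most $2/L$. Every other unit of extra mass contributes $O(L^{q-1})$. □

For each $z\in Z$, take a *cluster* $C_z$ of $L$ elements of cost $z$. Add coloops whose costs form $\Gamma$ with $L/2$ copies of each $z\in Z$ removed.

A base of the matroid $M_0$ consists of all coloops and $kL$ cluster elements, with at most $L+1$ from each $C_{iL}\cup C_{iL+1}$. Apart from the coloops, this is a truncated partition matroid. Call a base *pure* if it contains one whole cluster from each of the $k$ pairs. There are $2^k$ pure bases.

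**Lemma 5.3** There is a number $D_0$ such that, as $k\to\infty$, every pure base has $D_q=D_0+o(L)$, and every other base of $M_0$ has $D_q\ge D_0+L/2-o(L)$.

**Proof.** For a base $S$, put $d_z=|S\cap C_z|-L/2$. The multiset of costs of $S$ is $\Gamma$ with the multiplicity of each $z$ changed by $d_z$. So

$$D_q(S)=\text{const}+\sum_zd_zU(z)+\sum_{\{z,z'\}\subseteq Z}d_zd_{z'}|z-z'|^q. \tag{11}$$

Put $e_i=d_{iL}+d_{iL+1}$ and $b_i=d_{iL+1}$. Since $\sum e_i=0$ and $e_i\le1$, we have $\sum|e_i|\le2k$. Also $|b_i|\le L/2$. By (10), the first sum in (11) is

$$\sum_ie_iU(iL)+\sum_ib_i\big(U(iL+1)-U(iL)\big)=O(k^2\Delta^q).$$

In the second sum, expand the terms between different pairs $i\ne j$. The coefficients of $e_ie_j$, $e_ib_j$ and $b_ib_j$ are values, first differences and second differences of $|x|^q$ at distances at least $L-1$. They are $O(\Delta^q)$, $O(L^{q-1})$ and $O(L^{q-2})$ respectively. These terms therefore also total $O(k^2\Delta^q)$. By the choice of $L$, this is $O(k^{q-1}L)=o(L)$.

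There remains $\sum_id_{iL}d_{iL+1}$. Its $i$-th term equals $-L^2/4$ if $S$ contains one cluster of the pair and misses the other. Otherwise the term is at least $-L^2/4+L/2$. □

**Theorem 5.1** Fix $0<q<1$. For all large $n$, there are a rank $p$ and polynomially bounded integer costs for which the following holds. Any randomized algorithm that finds an $n^{-2}$-approximate solution of $P_q$ for every matroid of rank $p$ makes $2^{\Omega(n^{(1-q)/11})}$ calls to the feasibility or independence oracle. In particular, $P_q$ has no FPAS under (B1) and (B2).

**Proof.** The construction has $O(k^2L^3)=O(k^{11/(1-q)})$ elements. Choose $k=\Theta(n^{(1-q)/11})$ so that it has at most $n$, and add loops of cost 0. Scaling by $\lceil L^{1/q}\rceil$ makes the costs integers without affecting relative errors. We shall use the following fact.

$(*)$ Exchanging any cluster element of a pure base for any cluster element outside it gives a base of $M_0$ that is not pure.

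First, deleting any collection of pure bases from $M_0$ leaves a matroid. Let $B_1,B_2$ be remaining bases and $e\in B_1\setminus B_2$. There is $f\in B_2\setminus B_1$ such that $B_1-e+f$ is a base of $M_0$. If this is a deleted base $X$, take $f'\in B_2\setminus X$. Then $f'\notin B_1$, and $B_1-e+f'=X-f+f'$ remains a base by $(*)$.

Let $M_*$ be obtained by deleting all pure bases, and $M_X$ by deleting all but $X$. We have $D_q(X)\le n^2\Delta^q=o(n^2L)$. By Lemma 5.3, $X$ is therefore the only $n^{-2}$-approximate base of $M_X$.

By $(*)$, the oracles of $M_X$ and $M_*$ agree on every set whose cluster elements are not exactly those of $X$. Suppose the algorithm makes at most $N$ calls. Fix its coins, and run it on $M_*$ for at most $N$ calls. Each call distinguishes $M_*$ from at most one $M_X$, and the output equals at most one $X$. For every other $X$, the run on $M_X$ is identical and fails.

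For a uniformly random $X$, the probability of success is thus at most $(N+1)/2^k$. Hence $N=\Omega(2^k)$. □

## 6. Conclusion

For large $p$ and $n\ge2p$, we determined the number of feasibility calls needed for a minimum variance base up to a constant factor. We also showed that $P_q$ on oracle matroids is solvable with polynomially many calls exactly when $q\ge1$. In comparison, the general algorithms for nonlinear matroid optimization in [3] require the objective to depend on a fixed number of linear functions.

Three questions remain open. We have not proved a bound of order $n\log(1/\epsilon)$ for $P$ when $p$ is much larger than any fixed power of $1/\epsilon$. We do not know whether Theorem 4.1 extends to the other exponents $q\ge1$. Finally, Theorem 5.1 does not decide whether $P_q$ with $q<1$ is NP-hard for the spanning trees of an explicit graph.

## References

[1] Z. Bar-Yossef, T.S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, *J. Comput. Syst. Sci.*, 68 (2004), 702-732.

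[2] B. Barak, M. Braverman, X. Chen and A. Rao, How to compress interactive communication, *SIAM J. Comput.*, 42 (2013), 1327-1363.

[3] Y. Berstein, J. Lee, H. Maruri-Aguilar, S. Onn, E. Riccomagno, R. Weismantel and H. Wynn, Nonlinear matroid optimization and experimental design, arXiv:0707.4618 (2007).

[4] G. Björck, Distributions of positive mass, which maximize a certain generalized energy integral, *Ark. Mat.*, 3 (1956), 255-269.

[5] M. Braverman and O. Weinstein, A discrepancy lower bound for information complexity, *Algorithmica*, 76 (2016), 846-864.

[6] R.A. Brualdi, Comments on bases in dependence structures, *Bull. Austral. Math. Soc.*, 1 (1969), 161-167.

[7] T.K. Dey, Improved bounds for planar $k$-sets and related problems, *Discrete Comput. Geom.*, 19 (1998), 373-382.

[8] I. Doron-Arad, A. Kulik and H. Shachnai, Lower bounds for matroid optimization problems with a linear constraint, arXiv:2307.07773 (2023).

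[9] N.J.A. Harvey, Matroid intersection, pointer chasing, and Young's seminormal representation of $S_n$, Proceedings of SODA (2008).

[10] H. Hatami, K. Hosseini and S. Lovett, Sign rank vs discrepancy, Proceedings of the Computational Complexity Conference (2020).

[11] Z. He, Problem report on "Minimum variance spanning tree" (in Chinese), Papers of the Candidates for the Chinese IOI Team (2018).

[12] H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Trans. Pattern Anal. Mach. Intell.*, 25 (2003), 1333-1336.

[13] P.M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM J. Comput.*, 11 (1982), 184-190.

[14] N. Katoh, An ε-approximation scheme for minimum variance combinatorial problems, IIASA Working Paper WP-87-117 (1987).

[15] I. Kerenidis, S. Laplante, V. Lerays, J. Roland and D. Xiao, Lower bounds on information complexity via zero-communication protocols and applications, *SIAM J. Comput.*, 44 (2015), 1550-1572.

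[16] S. Martello, W.R. Pulleyblank, P. Toth and D. de Werra, Balanced optimization problems, *Operations Research Letters*, 3 (1984), 275-278.

[17] J.-C. Picard and H.D. Ratliff, Minimum cuts and related problems, *Networks*, 5 (1975), 357-370.

[18] A. Postnikov, Total positivity, Grassmannians, and networks, arXiv:math/0609764 (2006).
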